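# A Short Proof that the Canonical Learner Dominates Empirical Error Minimization for Bounded Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the comparison theorem of Buescher and Kumar. Suppose that the loss is bounded and Lipschitz in the prediction, and that the predictions lie in a totally bounded space. The theorem says that if every approximate minimizer of the empirical error learns, then every version of the canonical learner learns, and that the converse fails.

The original proof passes through simultaneous estimation of the errors of all the learner's candidates. We instead bound directly the probability that a given inferior candidate is returned. This takes one application of Markov's inequality. The failure of the converse follows from an example that needs no probabilistic estimate. The same bound also yields Buescher and Kumar's two theorems on choosing model complexity, under their original hypotheses.

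## 1 Introduction

This paper simplifies the proof of the main result of Buescher and Kumar [2], which compares two ways of learning from examples. We use no result from that paper or from its companion [1].

We first recall the setting. Labeled points $(x_i,y_i)\in X\times Y$ are drawn independently from an unknown member $P$ of a family $\mathcal P$. We have a nonempty class $\mathcal H$ of *hypotheses* $h:X\to Z$ and a *loss function* $L:Z\times Y\to\mathbb R$. For a sample $\vec s$ of $m$ points, put

$$
\mathrm{err}(P,h)=E_P\,L(h(x),y),\qquad
f_{\rm emp}[\vec s,h]=\frac1m\sum_{i=1}^m L(h(x_i),y_i),
$$

and let $\mathrm{opt}(P,\mathcal H)=\inf_{h\in\mathcal H}\mathrm{err}(P,h)$. A mapping $g$ from samples to $\mathcal H$ *learns* $(\mathcal P,\mathcal H)$ if, as $m\to\infty$,

$$
\mathrm{err}(P,g[\vec s\,])-\mathrm{opt}(P,\mathcal H)\to0
$$

in probability, uniformly over $P\in\mathcal P$. It *learns nonuniformly* if the convergence holds for each $P$ separately. As in [2], all functions and selections are taken to be measurable.

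The usual learner, $g_{\rm emp}$, approximately minimizes $f_{\rm emp}$ over $\mathcal H$. The *canonical learner*, $g_{\rm cl}$, uses one part of the sample to replace $\mathcal H$ by a finite cover, and uses the other part to select from that cover. For bounded Lipschitz losses and totally bounded $Z$, Theorem 2.2 and Example 2.1 of [2] show that the canonical learner succeeds on strictly more problems.

The only earlier proof that we know is the one in [2]. It has three parts.

1. It observes that the cover contains an approximate minimizer of the empirical error on the first part of the sample.
2. It invokes Lemma 5.1 of [1] to estimate the errors of all cover elements simultaneously. It then moves between true and empirical errors through a chain of five inequalities.
3. It obtains strictness from Theorem 5.1 of [1], the theorem on smooth simultaneous estimation.

We keep the first observation, which is due to Buescher and Kumar, and replace the other two parts. For the second, we note that a candidate can be returned only if it nearly matches a fixed good candidate on the fresh data. For an inferior candidate this is exponentially unlikely, and there are subexponentially many candidates. No error has to be estimated, and no concentration theorem has to be quoted. For the third, we use an example in which both learners' behavior can be read off directly. The tools are classical; the contribution is a shorter route to the full theorem.

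Section 2 defines the learners, states the theorem, and gives the examples. Section 3 treats nested hypothesis classes, and Section 4 concludes. The proofs of the theorems are collected in the Appendix.

## 2 The Canonical Learner

Let $d$ be a pseudometric on $Z$. We work under the hypotheses of [2].

**Assumption 2.1.** *For some finite $\lambda>0$, every value $L(h(x),y)$ lies in $[0,\lambda]$.*

**Assumption 2.2.** *For each $\alpha>0$, finitely many open $d$-balls of radius $\alpha$, say $K(\alpha)$ of them, cover $Z$.*

**Assumption 2.3.** *For some finite $D$ and all $h,h'\in\mathcal H$, $x\in X$, $y\in Y$,*

$$
|L(h(x),y)-L(h'(x),y)|\le D\,d(h(x),h'(x)).
$$

A *choice of $g_{\rm emp}$* is any mapping for which there is a sequence $\delta_n\to0$ such that, on every sample $\vec s$ of $n$ points,

$$
f_{\rm emp}[\vec s,g_{\rm emp}[\vec s\,]]\le\inf_{h\in\mathcal H}f_{\rm emp}[\vec s,h]+\delta_n .
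$$

For $\vec x\in X^n$, let

$$
\rho_{\vec x}(h,h')=\frac1n\sum_{i=1}^n d(h(x_i),h'(x_i)).
$$

A set $C\subseteq\mathcal H$ is an *empirical $r$-cover* based on $\vec x$ if each hypothesis is within $\rho_{\vec x}$-distance $r$ of some member of $C$.

For $r>0$, Assumption 2.2 provides such a cover with at most $K(r/2)^n$ members. Fix $K(r/2)$ balls of radius $r/2$ that cover $Z$. For each list $(B_1,\dots,B_n)$ of these balls, keep one hypothesis with $h(x_i)\in B_i$ for all $i$, if there is one. Every hypothesis fits some list, and at each $x_i$ it is within $r$ of the hypothesis kept for that list.

**Procedure 2.1.** *The canonical learner.*

Fix radii $r_n\to0$, size bounds $H(n)$, and nonnegative tolerances $\epsilon_m\to0$. Fix also a splitting $m=n+\ell$ such that, as $m\to\infty$,

$$
n\to\infty,\qquad \ell\to\infty,\qquad \frac{\ln H(n)}{\ell}\to0. \tag{1}
$$

1. Divide the sample into its first $n$ points, $\vec s\,'=(\vec x\,',\vec y\,')$, and its last $\ell$ points, $\vec s\,''$.
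2. Form an empirical $r_n$-cover $C_n=C_n(\vec x\,')$ with at most $H(n)$ members.
3. Return any $g_{\rm cl}\in C_n$ with $f_{\rm emp}[\vec s\,'',g_{\rm cl}]\le\min_{h\in C_n}f_{\rm emp}[\vec s\,'',h]+\epsilon_m$.

This includes every version of the learner described in [2, Sections 2, 3.1 and 4.2]. There $r_n=\tau_n/n$ and $H(n)=K(r_n/2)^n$, and $n$ is the largest integer for which

$$
m-n\ \ge\ \frac{\lambda^2}{2\mu_n^2}\ln\frac{2H(n)}{\nu_n},
$$

where $\tau_n,\mu_n,\nu_n\searrow0$. Each fixed $n$ satisfies this inequality for large $m$, so $n\to\infty$. The inequality then gives the other two limits in (1).

Before stating the theorem, we place it among related work. Selection from a finite cover goes back at least to Benedek and Itai [3], whose cover is built from a known distribution. Devroye [4] studied selection from data-dependent candidates by means of a test sample. Lugosi and Nobel [5] developed empirical covers into an adaptive model selection method.

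The closest later argument is that of Hopkins, Kane, Lovett and Mahajan [6]. They generate finitely many candidates from a given learner and select among them on fresh data. Like [2], they control the selection by a uniform deviation bound over the candidates. We instead work with the difference of two losses, a standard device in the analysis of hold-out selection; Blanchard and Massart [7], for instance, combine it with Bernstein's inequality. We handle this difference by the exponential moment method of Bernstein and Chernoff [8].

**Theorem 2.1** (Buescher and Kumar). *Under Assumptions 2.1–2.3, if every choice of $g_{\rm emp}$ learns $(\mathcal P,\mathcal H)$, then every choice of $g_{\rm cl}$ learns $(\mathcal P,\mathcal H)$. Moreover, there is a problem satisfying these assumptions that every choice of $g_{\rm cl}$ learns and no choice of $g_{\rm emp}$ learns.*

The first assertion is proved in the Appendix, and the second by Example 2.1 below.

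In both of the following examples, $X=[0,1)$, $Y=Z=[0,1]$, and $L(z,y)=d(z,y)=|z-y|$. The family $\mathcal P$ has one member, under which $x$ is uniform and $y=0$. Assumptions 2.1–2.3 clearly hold.

**Example 2.1.** Let $\mathcal H$ consist of the constant $\hat h\equiv1/2$ and the indicators $\mathbf 1_{X\setminus F}$ for finite sets $F$. The constant has error $1/2$, and each indicator has error $1$.

Taking $F$ to be the set of sample points gives empirical error $0$. Hence $g_{\rm emp}$ never returns $\hat h$ once $\delta_n<1/2$.

On the other hand, $\hat h$ is at distance $1/2$ from every other hypothesis on every sample, so $\hat h\in C_n$ once $r_n<1/2$. Almost surely, $\vec s\,''$ misses the finitely many sets $F$ that occur in $C_n$. All other members of $C_n$ then have empirical error $1$ on $\vec s\,''$. Thus $g_{\rm cl}=\hat h$ almost surely once $r_n$ and $\epsilon_m$ are below $1/2$. □

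This example combines the isolated constant of [2, Example 2.1] with the finite-set class of Benedek and Itai, as presented in [6, Section 2].

The next example is not needed for the theorem. It shows that the size of the cover must enter the proof: the condition $\ln H(n)=o(\ell)$ cannot be relaxed to $\ln H(n)=O(\ell)$.

**Example 2.2.** As in [2], let $b_i(x)$ be the $i$th binary digit of $x$. Let $\mathcal H$ consist of the functions $h_F=\frac12\mathbf 1_{X\setminus F}$ for finite $F$, which have error $1/2$, and the functions $h_i=\frac14+\frac34b_i$, which have error $5/8$.

Some $h_F$ always has empirical error $0$, whereas each $h_i$ has empirical error at least $1/4$. So every choice of $g_{\rm emp}$ learns.

Now take $n=\lfloor m/2\rfloor$. Let $C_n$ contain one hypothesis for each of the at most $2^{n+1}$ patterns of values on $\vec x\,'$, together with $h_1,\dots,h_{4^n}$. This is a cover of radius $0$, and $\ln|C_n|=O(\ell)$.

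On $\vec s\,''$, each $h_F\in C_n$ almost surely has empirical error $1/2$. With probability $1-(1-2^{-\ell})^{4^n}\to1$, one of $h_1,\dots,h_{4^n}$ has empirical error $1/4$. In that case Step 3 returns some $h_i$ once $\epsilon_m<1/4$, so the procedure does not learn. □

## 3 Choice of Model Complexity

Suppose that $\mathcal H$ is the union of nonempty classes $\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$, and fix a finite $M\ge1$. An empirical $r$-cover is *$M$-simple* if, for every $j$, each $h\in\mathcal H^j$ is within distance $r$ of a cover element in $\mathcal H^{\lfloor Mj\rfloor}$. The construction in Section 2 gives such a cover if, for each list of balls, we keep a hypothesis from the earliest possible class.

Let $g_{\rm sec}$ denote Procedure 2.1 run with $M$-simple covers. This includes Procedure 4.1 of [2], in which $r_n=\tau_n$. Define

$$
\mathcal P_j=\Big\{P\in\mathcal P:\inf_{h\in\mathcal H^j}\mathrm{err}(P,h)=\mathrm{opt}(P,\mathcal H)\Big\},
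$$

$$
\Delta_j(n)=\sup_{h,h'\in\mathcal H^j}\big|E_P\,d(h(x),h'(x))-\rho_{\vec x\,'}(h,h')\big| .
$$

The next two results are Theorems 4.1 and 4.2 of [2].

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. Suppose that, for each $j$, $\Delta_j(n)\to0$ in probability uniformly over $\mathcal P$. Then every choice of $g_{\rm sec}$ learns $(\mathcal P,\mathcal H)$ nonuniformly, and the convergence is uniform over each $\mathcal P_j$.*

Given a sequence $k(n)$, a *choice of $g_{\rm cc}$* is defined like a choice of $g_{\rm emp}$, except that on $n$ points both the output and the infimum are restricted to $\mathcal H^{k(n)}$.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold. Suppose that, for some sequence $k(n)$, every choice of $g_{\rm cc}$ learns $(\mathcal P,\mathcal H)$ nonuniformly. Then so does every choice of $g_{\rm sec}$ with $M=1$.*

Both are proved in the Appendix from the inequality used for Theorem 2.1.

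## 4 Concluding Remarks

Under Assumptions 2.1–2.3, the comparison theorem rests on two facts. The cover contains an approximate empirical minimizer, and the learner is unlikely to return anything much worse than a given cover element. The second fact can be proved in a few lines, without the theory of simultaneous estimation in [1]. Changing the cover element used for comparison gives the two theorems on model complexity.

We have not revisited the results of [2] that concern estimation itself, namely its Theorem 2.1 and its sample size bounds.

## Appendix

Dividing $L$, $D$ and the tolerances by $\lambda$, we may assume that the loss lies in $[0,1]$. We abbreviate $\mathrm{err}(P,h)$ to $\mathrm{err}(h)$ and $\mathrm{opt}(P,\mathcal H)$ to $\mathrm{opt}$.

### Proof of Theorem 2.1

**Lemma A.1.** *Let $0<t\le1/3$, and let $m$ be so large that $\epsilon_m\le t$. If $u\in C_n$ is determined by $\vec s\,'$ and $P$, then*

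$$
\Pr\big[\mathrm{err}(g_{\rm cl})\ge\mathrm{err}(u)+3t\big]\le H(n)\,e^{-\ell t^2}. \tag{2}
$$

*Proof.* Condition on $\vec s\,'$, which fixes $C_n$ and $u$. Take any $h\in C_n$ with $\mathrm{err}(h)\ge\mathrm{err}(u)+3t$. Let $W_i$ be the loss of $h$ minus the loss of $u$ at the $i$th point of $\vec s\,''$. The $W_i$ are independent and identically distributed in $[-1,1]$, with mean at least $3t$.

The learner can return $h$ only if $\sum_iW_i\le\ell t$. By Markov's inequality, and since $e^z\le1+z+z^2$ for $|z|\le1$,

$$
\Pr[g_{\rm cl}=h\mid\vec s\,']\le e^{\ell t^2}\big(Ee^{-tW_1}\big)^{\ell}\le e^{\ell t^2}(1-3t^2+t^2)^{\ell}\le e^{-\ell t^2}.
$$

Sum over the at most $H(n)$ such $h$, and average over $\vec s\,'$. □

Now let $u_n$ minimize $f_{\rm emp}[\vec s\,',\cdot\,]$ over $C_n$. Every hypothesis is within $r_n$ of a member of $C_n$, so Assumption 2.3 gives

$$
f_{\rm emp}[\vec s\,',u_n]\le\inf_{h\in\mathcal H}f_{\rm emp}[\vec s\,',h]+Dr_n. \tag{3}
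$$

Thus $\vec s\,'\mapsto u_n$ is a choice of $g_{\rm emp}$, and by hypothesis it learns. For fixed $t\in(0,1/3]$ and large $m$, (2) gives

$$
\Pr\big[\mathrm{err}(g_{\rm cl})>\mathrm{opt}+4t\big]\le\Pr\big[\mathrm{err}(u_n)>\mathrm{opt}+t\big]+H(n)\,e^{-\ell t^2}. \tag{4}
$$

By (1), both terms on the right tend to $0$ uniformly over $\mathcal P$. Hence $g_{\rm cl}$ learns. The second assertion of the theorem is Example 2.1. □

### Proof of Theorem 3.1

Fix $t\in(0,1/3]$ and $j$. Consider those $P$ for which some $h_P\in\mathcal H^j$ has $\mathrm{err}(h_P)\le\mathrm{opt}+t$. Put $J=\lfloor Mj\rfloor$, and choose $u\in C_n\cap\mathcal H^J$ within $r_n$ of $h_P$. Both hypotheses lie in $\mathcal H^J$, so

$$
\mathrm{err}(u)\le\mathrm{err}(h_P)+D\,E_P\,d(u(x),h_P(x))\le\mathrm{opt}+t+D\big(r_n+\Delta_J(n)\big).
$$

Lemma A.1 applies to $g_{\rm sec}$, which is an instance of Procedure 2.1. For large $m$ it gives

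$$
\Pr\big[\mathrm{err}(g_{\rm sec})>\mathrm{opt}+5t\big]\le\Pr\big[D(r_n+\Delta_J(n))>t\big]+H(n)\,e^{-\ell t^2}.
$$

The right side tends to $0$ uniformly over the distributions considered. For every $t$, these include all of $\mathcal P_j$, which proves the uniform assertion. For every $t$, any given $P\in\mathcal P$ is also among them once $j$ is large enough, which proves the nonuniform assertion. □

### Proof of Theorem 3.2

Since $M=1$, the set $C_n\cap\mathcal H^{k(n)}$ is an empirical $r_n$-cover of $\mathcal H^{k(n)}$. Let $u_n$ minimize $f_{\rm emp}[\vec s\,',\cdot\,]$ over this set. Then (3) holds with $\mathcal H^{k(n)}$ in place of $\mathcal H$. So $u_n$ is a choice of $g_{\rm cc}$, and it learns nonuniformly. Apply (4) to $g_{\rm sec}$ for each $P$ separately. □
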